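# NEAR-OPTIMAL SCOPES OF BOUNDED SPARSE FEATURES COST NEARLY LINEARLY MANY INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal input scope curve of a sparse autoencoder (SAE) records how much activation variance remains unexplained when its $m$ features share a budget of $B$ dependencies on $n$ controlled inputs. The existing method for measuring it enumerates $2^n$ scopes. We show that the cost can be nearly linear in $B$. Assume independent inputs and activations in $[-1,1]$ whose expected $\ell_1$ norm is at most $K$, where $K\ge1$. An adaptive polynomial time procedure uses $\widetilde O(B/\varepsilon^3)$ forward passes in expectation. It returns scopes whose expected omitted variance exceeds the optimum by at most $\varepsilon K$, with total size $B$ in expectation and never more than $B+n$. The number of passes depends only polylogarithmically on $n$ and $m$, and interaction order is unrestricted. A second procedure estimates the convex envelope of the curve, which is within one feature's variance of the curve itself. In the worst case, the dependence on $B$ is optimal up to logarithms, and designs fixed in advance require $2^{\Omega(\sqrt n)}$ passes even at constant accuracy.

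## 1 INTRODUCTION

Reconstruction and sparsity do not reveal which inputs an SAE feature depends on. Anonymous (2027) proves this and proposes to measure the missing information through interventions. The proposed quantity, the optimal input scope curve, is a minimum over assignments of input subsets to features. That work evaluates it by enumeration on eight binary inputs. For larger designs it offers a curve restricted to a prespecified family of scopes.

The restriction matters. A large restricted error may mean that the features are broad, or that the family missed the right inputs, and the curve was introduced to tell these cases apart. Greedy search also fails, because a pure interaction rewards no input until all of its inputs are selected. We therefore ask how many forward passes are needed to compete with *all* scope assignments.

For bounded activations and independent inputs, the answer at constant accuracy is one pass per purchased dependency, up to logarithms. Sharing the budget makes the problem convex up to a single feature. A randomized experiment samples a supergradient without examining inputs one at a time. Sparsity limits the follow-up work on each example to the features that fire.

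Our contributions, under these assumptions, are the following.

- We find scopes of expected total size $B$ and expected excess omission $\varepsilon K$ using $\widetilde O(B/\varepsilon^3)$ passes. A hard budget costs at most the variance of one additional feature.
- At a price $\lambda$ per dependency, we recover the optimal scopes of all features together using $\widetilde O(K/(\lambda\eta^3))$ passes, except for inputs whose membership changes when the price moves by a factor $1\pm\eta$.
- We give worst-case lower bounds of $\widetilde\Omega(B)$ passes at every sparsity level and $\Omega(B/\varepsilon^2)$ when $K=1$. Without adaptivity, $2^{\Omega(\sqrt n)}$ passes are necessary.

A factor $1/\varepsilon$ remains between our upper and lower bounds.

## 2 RELATED WORK

The scope curve, its paired estimator, and a Lagrangian lower bound are due to Anonymous (2027). For one Boolean function, the closest problem is tolerant junta testing. Blais et al. (2018) put a linear price on inputs and apply submodular minimization to estimated influences. Their idea already avoids enumeration, but it estimates set values individually and would have to be repeated for each feature. Iyer et al. (2021) obtain polynomial query complexity when the scope may grow from $k$ to $O(k/\varepsilon^2)$. Without such growth, Chen et al. (2025) use $2^{\widetilde O(k^{1/3})}$ queries at constant accuracy. We study a shared budget and obtain nearly linear cost with no multiplicative increase in that budget.

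Approximate submodular minimization takes nearly linearly many *exact* set evaluations (Axelrod et al., 2020). With bounded noisy evaluations, the method of Ito (2019) uses $O(n^3/\varepsilon^2)$. Forward passes supply only noisy set values. In sensitivity analysis, De Castro & Janon (2015) use randomized designs to detect a few nonzero first order effects. We allow arbitrary interactions and arbitrarily many relevant inputs.

Several of our tools are classical. Critical prices form the lexicographically optimal base of Fujishige (1980). We use the extension of Lovász (1983), a Shapley–Folkman type rounding (Aubin & Ekeland, 1976), and capped multiplicative weights (Warmuth & Kuzmin, 2008). Our level dynamics are related to proportional allocation (Agrawal et al., 2018) and to the exponential potentials of Young (1995) and Thorup (2007). The variance shares below are ordered versions of Shapley effects (Owen, 2014). Iyer et al. (2021) relate such shares to squared linear coefficients of random restrictions. We combine that relation with randomized truncation (Rhee & Glynn, 2015) to sample the shares of all features at a cost governed by sparsity.

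Hiding a random set of inputs from a fixed design is a technique of Pallavoor et al. (2020) and Chen et al. (2024). We combine it with moment matching for Gaussian covariances, and also use it to show that adaptive experiments cannot be shared among many features.

## 3 SCOPES AND PRICES FOR A FROZEN SAE

### 3.1 THE INTERVENTION MODEL

Let $x\sim P=\bigotimes_{i=1}^nP_i$, where each $P_i$ has finite support and can be sampled. The model and frozen encoder define $z(x)\in[-1,1]^m$. A *forward pass* returns $z(x)$ at a chosen input. We are given $K\in[1,m]$ with

$$\mathbb E\|z(x)\|_1\le K.$$

A bound on the expected number of active features suffices. Nothing else is assumed about the model or encoder.

Let $w_{j,T}\ge0$ be the squared norm of the functional ANOVA component of $z_j$ on $T\subseteq[n]$. The variance explained by a scope $S$ is

$$V_j(S)=\operatorname{Var}\big(\mathbb E[z_j\mid x_S]\big)=\sum_{\varnothing\ne T\subseteq S}w_{j,T}.\tag{1}$$

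Put $W_z=\sum_j\operatorname{Var}(z_j)\le K$ and $v_*=\max_j\operatorname{Var}(z_j)$. For an assignment $A=(A_1,\dots,A_m)$, its size, its omission, and the optimal input scope curve are

$$B(A)=\sum_j|A_j|,\qquad \Gamma_z(A)=W_z-\sum_jV_j(A_j),\qquad \mathcal L_z(B)=\min_{B(A)\le B}\Gamma_z(A).$$

Budgets are integers between $1$ and $mn$. The notation $\widetilde O$ hides powers of logarithms of $m$, $n$, and the inverse accuracy, price, and failure parameters. Running times count a forward pass or a sample as one operation.

### 3.2 A SHARED BUDGET MAKES THE CURVE NEARLY CONVEX

Let $\overline{\mathcal L}_z(B)$ be the least expected omission of a random assignment with expected size at most $B$. This is the lower convex envelope of $\mathcal L_z$.

**Definition 1 (Critical price).** For $\lambda\ge0$, let $A_j(\lambda)$ be the largest maximizer of $V_j(S)-\lambda|S|$. The critical price of input $i$ for feature $j$ is

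$$\lambda_{ji}=\max\{\lambda\ge0:i\in A_j(\lambda)\}.$$

**Proposition 1 (Prices determine the envelope).** *The critical prices are well defined, lie in $[0,1]$, and satisfy $A_j(\lambda)=\{i:\lambda_{ji}\ge\lambda\}$. If $\overline V(B)$ is the sum of the $B$ largest critical prices, then*

$$\boxed{\overline{\mathcal L}_z(B)=W_z-\overline V(B),\qquad \overline{\mathcal L}_z(B)\le\mathcal L_z(B)\le\overline{\mathcal L}_z(B)+v_*.}$$

If every feature fires with probability at most $\pi$, then $v_*\le\pi$. The envelope is therefore a close description of a system of many rare features. Appendix A gives the proof.

## 4 OPTIMIZING SCOPES WITH NEARLY LINEARLY MANY INTERVENTIONS

**Theorem 1 (Optimization under a shared budget).** *In the model of Section 3.1, let $0<\varepsilon\le1/2$ and $\tau>0$. There is an adaptive procedure that uses*

$$\widetilde O\!\left(\frac{KB}{\varepsilon^2\tau}\right)$$

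*forward passes in expectation and returns a random assignment $\widehat A$ with*

$$\boxed{\mathbb E\,\Gamma_z(\widehat A)\le\overline{\mathcal L}_z(B)+\varepsilon W_z+\tau,\qquad \mathbb E\,B(\widehat A)=B,\qquad B(\widehat A)\le B+n.}$$

*Emptying at most one scope gives size at most $B$ and increases omission by at most $v_*$. The expected running time is polynomial in $m,n,1/\varepsilon,1/\tau$.*

The parameters $\varepsilon/2$ and $\tau=\varepsilon K/2$ give excess omission $\varepsilon K$ at cost $\widetilde O(B/\varepsilon^3)$. Excess omission $\varepsilon W_z$ costs a further factor $K/W_z$. This factor is at most two for binary features that fire with probability at most $1/2$, when $K=\mathbb E\|z\|_0$.

Some allowance for one feature is needed. For a graph with edge set $E$, take the single feature $|E|^{-1}\sum_{uv\in E}x_ux_v$ on uniform signs. Its explained variance is proportional to the number of edges inside the scope. A hard budget guarantee without the term $v_*$ would thus solve Clique in randomized polynomial time.

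Theorem 1 controls a sum over features. The next result identifies the scope of each feature.

**Theorem 2 (Simultaneous recovery of scopes).** *In the same model, let $0<\lambda\le2$ and $\eta,\delta\in(0,1]$. Using $\widetilde O(K/(\lambda\eta^3))$ expected forward passes, one can find sets $\widehat A_j$ such that, with probability at least $1-\delta$,*

$$\boxed{A_j\big((1+\eta)\lambda\big)\subseteq\widehat A_j\subseteq A_j\big((1-\eta)\lambda\big)\quad\text{for every }j.}$$

In particular, $\widehat A_j=A_j(\lambda)$ for every feature with no critical price within $\eta\lambda$ of $\lambda$.

**Corollary 1 (Measuring the envelope).** *In the same model, let $0<\varepsilon\le1/2$ and $0<\tau\le B$. With probability at least $1-\delta$, the explained variances $W_z-\overline{\mathcal L}_z(b)$ can be estimated within $\varepsilon W_z+\tau$ for all $b\le B$, using $\widetilde O(KB/(\varepsilon^3\tau))$ expected forward passes.*

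The remaining constant $W_z$ is an ordinary variance and requires no interventions. Appendices C and D prove these results. Both rest on one sampling procedure, which we describe next.

## 5 SAMPLING VARIANCE SHARES

Give each feature–input pair a level $\ell_{ji}\in\{0,\dots,L\}$. Let $\operatorname{low}_j(T)$ be the members of $T$ with the lowest level for feature $j$. Dividing each effect equally among those members gives the *shares*

$$g_{ji}=\sum_{T:\ i\in\operatorname{low}_j(T)}\frac{w_{j,T}}{|\operatorname{low}_j(T)|}.\tag{2}$$

A high level will mean that an input is likely to be selected. Equation 2 credits each interaction to the inputs most likely to be missing from it.

**Lemma 1 (Marking).** *Fix any levels and an integer $\kappa\ge2$, and put $C=14\kappa(L+1)$. Using $O(K\kappa^2)$ expected forward passes, one can generate $M\in\{0,1\}^{m\times n}$ with*

$$\boxed{\big|C\,\mathbb EM_{ji}-g_{ji}\big|\le\zeta=O(C2^{-\kappa})\quad\text{for all }j,i.}$$

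We call a pair *marked* when $M_{ji}=1$. The marks may be dependent. What matters is that they are bits, so a small share is estimated with proportionally small variance. Both algorithms repeatedly raise the marked pairs, while the budget or the price pushes all pairs down.

To generate marks, we express each share as an average of squared linear coefficients. Estimating a small coefficient $b$ takes about $b^{-2}$ samples. A mark, however, is needed only with probability about $b^2$, so the long experiments can be run rarely.

**Lemma 2 (Squaring all means).** *Given independent copies of a random sign vector with mean $b$, one can use at most $32\kappa^2$ copies in expectation to generate bits $Y_i$ satisfying $7\,\mathbb EY_i=b_i^2+O(2^{-\kappa})$ for every $i$. The implied constant is absolute.*

Appendix B proves both lemmas.

## 6 LOWER CONSTRAINTS ON MEASUREMENT

Call a procedure *$\tau$-accurate* if it returns an assignment with

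$$\mathbb E\,B(\widehat A)\le B,\qquad \mathbb E\,\Gamma_z(\widehat A)\le\mathcal L_z(B)+\tau$$

whenever $z$ takes values in $\{0,1\}^m$ with at most $K$ active features per input. Every such $z$ is the code of an exact ReLU SAE: take the representation to be $z$ and use identity weights.

**Theorem 3 (Cost and adaptivity).** *There is an absolute $c>0$ with the following properties. Let $K$ divide $m$.*

1. *For every integer $t\ge1$ with $mt$ sufficiently large, there are a product design with $n=O(t\log^2(mt))$ and a budget $B=\Theta(mt\log^2(mt))$ for which every $K/50$-accurate procedure needs $cB/\log^4B$ expected passes on some system.*
2. *For sufficiently large $m$ and $k$, with $4\mid k$, there is a product design with $n=k+1$ and $B=m+mk/4$ for which every $K/50$-accurate procedure that chooses its inputs before seeing activations needs $2^{c\sqrt n}$ passes.*
3. *For $K=1$, even $k\ge2$, and $0<\varepsilon\le1/128$, there is a product design with $n=k+1$ and $B=m+mk/2$ for which every $\varepsilon$-accurate procedure needs $cB/\varepsilon^2$ expected passes on some system.*

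Part 2 covers paired resampling of any prespecified family of scopes, whatever analysis follows. On the same instances, Theorem 1 uses $\widetilde O(mn)$ passes.

The first two parts use local and broad features that can be distinguished only by two distant inputs agreeing on a hidden set. A fixed design rarely contains such a pair. An adaptive design can construct one, but each pass then serves few features. Appendix E gives the proof.

## 7 DISCUSSION AND CONCLUSION

Sparsity does not make features local, but it does make locality cheaper to measure. With bounded activations and independent inputs, the cost of resolving all scopes at a given price is governed by activation sparsity, with only polylogarithmic dependence on width and input length. Interventions must be chosen adaptively to obtain this guarantee.

Our results are theoretical. The logarithmic factors are not optimized, and we report no experiments. Independence is used in equation 1, and activations far below their common bound enlarge $K/W_z$. Whether $\varepsilon^{-3}$ can be improved to $\varepsilon^{-2}$ remains open.

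## A PROOF OF THE PRICE CHARACTERIZATION

Fix a feature and write $\Phi_\lambda(S)=V(S)-\lambda|S|$. Equation 1 makes $V$ supermodular, so for $\lambda'\ge\lambda$,

$$\Phi_\lambda(S\cup S')+\Phi_{\lambda'}(S\cap S')\ge\Phi_\lambda(S)+\Phi_{\lambda'}(S')+(\lambda'-\lambda)|S'\setminus S|.$$

Take $S$ and $S'$ to be maximizers at $\lambda$ and $\lambda'$. Equal prices show that maximizers are closed under union. Unequal prices show that $S'\subseteq S$. Each set is a maximizer on a closed set of prices. Also $A(0)=[n]$, and $A(\lambda)=\varnothing$ for $\lambda>1$. This proves the claims about individual prices.

The piecewise linear function $\max_S\Phi_\lambda(S)$ has slope $-|A(\lambda)|$ away from its breakpoints. Integration gives

$$\max_S\Phi_\lambda(S)=\sum_i(\lambda_i-\lambda)_+,\qquad V(A(\lambda))=\sum_{i\in A(\lambda)}\lambda_i.\tag{3}$$

Let $\lambda$ be the $B$th largest price over all pairs. By equation 3, a random assignment of expected size at most $B$ explains, in expectation, at most

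$$\lambda B+\sum_{j,i}(\lambda_{ji}-\lambda)_+=\overline V(B).$$

Conversely, group pairs with the same feature and price into blocks, and sort the blocks by decreasing price. By equation 3, every prefix of whole blocks explains exactly the sum of its prices. Mixing two consecutive prefixes attains expected size $B$ and explained variance $\overline V(B)$. These prefixes differ in one feature, so the shorter one loses at most $v_*$. ∎

## B PROOFS OF THE SAMPLING LEMMAS

### B.1 PROOF OF LEMMA 2

A batch at scale $s$ consists of $8\kappa2^s$ copies. By Hoeffding's inequality, its mean in a fixed coordinate $i$ is within $\frac12 2^{-s/2}$ of $b_i$, except with probability $2e^{-\kappa}$. Call the batch *accurate* for $i$ when this holds.

Choose $r\in\{1,\dots,\kappa\}$ with probability $2^{-r}$. With the remaining probability, output zeros. Draw a pilot batch at each scale $s\le r$. Say that $i$ is *detected* at $s$ if that pilot mean has absolute value at least $2^{-s/2}$. Draw two further batches at scale $r$, with means $b'$ and $b''$, and set

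$$Z_i=2^r\,b_i'b_i''\,\mathbf 1[i\text{ is first detected at }r].$$

Set $Z_i=0$ if no scale was chosen. Let $Y_i$ be Bernoulli with parameter $Z_i/7$ clipped to $[0,1]$. The expected number of copies is at most $\sum_r2^{-r}\cdot32\kappa2^r=32\kappa^2$.

For the analysis, imagine that all $\kappa$ pilots are drawn. Independence gives

$$\mathbb EZ_i=b_i^2\Pr(i\text{ is detected at some scale}).$$

Either $|b_i|\le\frac32 2^{-\kappa/2}$, or an accurate last pilot detects $i$. Thus $\mathbb EZ_i=b_i^2+O(2^{-\kappa})$.

It remains to bound the effect of clipping. Suppose all batches used are accurate for $i$, and $i$ is first detected at $r$. Detection gives $|b_i|\ge\frac12 2^{-r/2}$, so $b_i'b_i''\ge0$. Nondetection at $r-1$ gives $|b_i|\le\frac3{\sqrt2}2^{-r/2}$, and this bound is automatic for $r=1$. Hence

$$0\le Z_i\le(3/\sqrt2+1/2)^2<7.$$

Clipping therefore requires an inaccurate batch. Since $|Z_i|\le2^r$, it changes the mean by at most $\sum_r2^{-r}2^r\cdot2(\kappa+2)e^{-\kappa}=O(2^{-\kappa})$. ∎

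### B.2 SHARES AS SQUARED COEFFICIENTS

Fix $f=z_j$. Choose a level $\ell$ uniformly from $\{0,\dots,L\}$. Choose $s$ uniformly from $[-\kappa,\kappa]$ and put $t=(1+e^{-s})^{-1}$. Assign roles to the inputs as follows.

- Inputs above level $\ell$ are *frozen*.
- Inputs below level $\ell$ are *redrawn*.
- Each input at level $\ell$ is independently frozen, a *switch*, or redrawn, with probabilities $t^2$, $2t(1-t)$, and $(1-t)^2$.

Sample one value from $P_i$ for each frozen input, and two independent values $x_i^+,x_i^-$ for each switch. Let $\omega$ denote all choices so far. A *probe* picks uniform signs $\sigma$, sets each switch to $x_i^{\sigma_i}$, samples the redrawn inputs afresh, and evaluates $f$. Put $a_i=\mathbb E[f\sigma_i\mid\omega]$ for switches, and $a_i=0$ otherwise.

Take two probes $(x,\sigma)$ and $(x',\sigma')$, independent given $\omega$. Let $D$ consist of the frozen inputs and the switches with equal signs. Given roles and signs, the probes share their draws on $D$ and are independent elsewhere. Their product $f(x)f(x')$ then has mean $\sum_{T\subseteq D}w_{j,T}$, including $w_{j,\varnothing}=(\mathbb Ef)^2$. Therefore

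$$\mathbb E[a_i^2\mid\ell,t]=\sum_Tw_{j,T}\,\mathbb E\big[\mathbf 1[i\text{ is a switch}]\,\sigma_i\sigma_i'\,\mathbf 1[T\subseteq D]\ \big|\ \ell,t\big].$$

Terms with $i\notin T$ vanish by sign symmetry. The others vanish unless $\ell=\ell_{ji}$ and $i\in\operatorname{low}_j(T)$. In that case, input $i$ contributes $t(1-t)$, and each other lowest member contributes $t^2+t(1-t)=t$.

Since $dt=t(1-t)\,ds$, writing $t_0=(1+e^\kappa)^{-1}$ gives

$$2\kappa(L+1)\,\mathbb Ea_i^2=\sum_{T:\ i\in\operatorname{low}_j(T)}w_{j,T}\int_{t_0}^{1-t_0}t^{|\operatorname{low}_j(T)|-1}\,dt=g_{ji}+O(e^{-\kappa}).\tag{4}$$

The last step uses $\sum_Tw_{j,T}\le1$.

### B.3 PROOF OF LEMMA 1

Declare a probe a *hit* with probability $|f(x)|$, and let $\nu$ be the hit probability given $\omega$. A hit supplies the sign vector $\operatorname{sign}(f(x))\sigma$, indexed by the switches, whose conditional mean is $a/\nu$.

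Make one probe. If it hits, make a second. If that also hits, apply Lemma 2 to the sign vectors of further hits, and mark each switch with $Y_i=1$. Mark nothing otherwise. When $\nu>0$,

$$7\Pr(M_{ji}=1\mid\omega)=\nu^2\big((a_i/\nu)^2+O(2^{-\kappa})\big)=a_i^2+O(2^{-\kappa}).$$

When $\nu=0$, both $a_i$ and the marking probability vanish. Equation 4 now gives the required mean.

Each further hit takes $1/\nu$ probes on average. Given $\omega$, the expected number of probes after the first is therefore at most

$$\nu+\nu^2\cdot32\kappa^2/\nu=(1+32\kappa^2)\nu.$$

Given the roles and signs, a probe input has law $P$. Hence $\mathbb E\nu=\mathbb E|z_j|$.

Finally, all features can share the first probe. Draw one $x\sim P$. For each feature, draw its roles and signs, use $x_i$ as each frozen value and each selected switch value, and sample the unselected switch values independently. This gives that feature the correct joint law of $\omega$ and its first probe. The total expected cost is at most $1+(1+32\kappa^2)K$. ∎

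## C PROOF OF THE BUDGET THEOREM

### C.1 THE FRACTIONAL PROBLEM

On $\mathcal P=\{p\in[0,1]^{m\times n}:\sum_{j,i}p_{ji}=B\}$, define the concave function

$$F(p)=\sum_j\sum_{T\ne\varnothing}w_{j,T}\min_{i\in T}p_{ji}.$$

For uniform $U\in(0,1)$, the threshold scopes $\{i:p_{ji}\ge U\}$ have expected total size $B$ and expected explained variance $F(p)$. By concavity, the mixture of prefixes in Appendix A gives $u\in\mathcal P$ with $F(u)\ge\overline V(B)$.

If $\tau\ge B$, then $\overline V(B)\le\tau$, and any $p\in\mathcal P$ can be passed directly to the rounding step. Assume $\tau<B$. For a large absolute constant $c_0$, set

$$\eta=\frac\varepsilon2,\qquad \kappa=\Big\lceil c_0\log\frac{2mnB}{\varepsilon\tau}\Big\rceil,\qquad L=1+\lceil\kappa/\eta\rceil,\qquad N=\Big\lceil\frac{2CB\kappa}{\eta\tau}\Big\rceil.$$

Associate with a positive $p$ the levels

$$\ell_{ji}=\max\{0,\ L-\lceil\eta^{-1}\log(1/p_{ji})\rceil\}.$$

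Entries at the same positive level differ by a factor at most $e^\eta$. Entries at level zero are at most $e^{-\kappa}$. Thus $i\in\operatorname{low}_j(T)$ implies $p_{ji}\le e^\eta\min_{i'\in T}p_{ji'}+e^{-\kappa}$. The shares consequently satisfy

$$\langle p,g\rangle\le e^\eta F(p)+e^{-\kappa}W_z,\qquad \langle u,g\rangle\ge F(u).\tag{5}$$

The second inequality holds because each effect is divided among its own members.

### C.2 THE ITERATION

Start with all entries of $p^1$ equal to $B/(mn)$. In round $r=1,\dots,N$, generate marks $M^r$ at the levels of $p^r$. Update entrywise by

$$\widetilde p=p^r(1+\eta M^r),\qquad p^{r+1}=\min\{1,c\widetilde p\},$$

where $c\in(0,1]$ makes the sum equal to $B$.

Write $D(a,b)=\sum[a\log(a/b)-a+b]\ge0$. Since $u$ and $p^{r+1}$ have equal sums,

$$D(u,\widetilde p)-D(u,p^{r+1})-D(p^{r+1},\widetilde p)=\sum(u-p^{r+1})\log\frac{p^{r+1}}{c\widetilde p}\ge0.$$

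Indeed, a term can be nonzero only where $p^{r+1}=1$, and there both factors are nonpositive. It follows that

$$D(u,p^{r+1})-D(u,p^r)\le\eta\langle p^r,M^r\rangle-\log(1+\eta)\langle u,M^r\rangle.$$

Sum over rounds and use $D(u,p^1)\le B\log(mn)\le B\kappa$. Taking expectations, and applying Lemma 1 and equation 5, gives

$$\frac1N\sum_r\mathbb E\langle p^r,g^r\rangle\ge(1-\eta/2)\overline V(B)-2B\zeta-\frac{CB\kappa}{\eta N}.$$

The last term is at most $\tau/2$. For large $c_0$, we also have $2B\zeta+e^{-\kappa}W_z\le\tau/2$. By equation 5 and concavity, the average iterate $\bar p$ satisfies

$$\mathbb EF(\bar p)\ge e^{-\eta}(1-\eta/2)\overline V(B)-\tau\ge\overline V(B)-\varepsilon W_z-\tau.\tag{6}$$

The expected number of passes is $O(NK\kappa^2)=O(KB\kappa^5/(\varepsilon^2\tau))$.

### C.3 ROUNDING

Thresholding $\bar p$ gives each feature a distribution on at most $n+1$ nested scopes. While two features have nondegenerate distributions, choose two support sets from each. Transfer probability within the two pairs, at rates that preserve total expected size. Move to one of the two endpoints of the feasible segment, with probabilities that make the mean displacement zero.

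Each step removes a support set and preserves all probabilities in expectation. After at most $mn$ steps, at most one feature remains random. Sample its scope.

The resulting assignment has expected size $B$ and expected explained variance $F(\bar p)$. The other features have total size at most $B$. The sampled scope has size at most $n$, and emptying it loses at most $v_*$. Equation 6 and Proposition 1 complete the proof. ∎

## D PROOF OF SIMULTANEOUS RECOVERY

### D.1 PROOF OF THEOREM 2

Fix a feature, arbitrary levels, and a maximizer $A$ of $V(S)-\mu|S|$. Write $g(S)=\sum_{i\in S}g_i$.

If $S=\{i\in A:\ell_i\le r\}$, every $T\subseteq A$ that meets $S$ gives all its weight to $S$. Optimality of $A$ yields

$$g(S)\ge V(A)-V(A\setminus S)\ge\mu|S|.$$

If $S=\{i\notin A:\ell_i\ge r\}$, every $T$ that gives weight to $S$ lies in $A\cup S$ but not in $A$. Hence

$$g(S)\le V(A\cup S)-V(A)\le\mu|S|.$$

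Summing over level sets shows that, for nonnegative functions $\phi$ nonincreasing and $\psi$ nondecreasing,

$$\sum_{i\in A}\phi(\ell_i)(g_i-\mu)\ge0,\qquad \sum_{i\notin A}\psi(\ell_i)(g_i-\mu)\le0.\tag{7}$$

Put $\theta=\eta/4$, $\beta=1+\theta$, $\kappa=\lceil c_0\log(4mn/(\eta\lambda\delta))\rceil$, and $L=2\lceil\kappa/\theta\rceil$. For large $c_0$, we have $\zeta\le\theta\lambda$.

Start all levels at zero. In each round, toss a fair coin. On heads, apply Lemma 1 and raise each marked pair by one, unless it is at $L$. On tails, lower each pair by one with probability $\lambda/C$, unless it is at zero. At the end, return $\widehat A_j=\{i:\ell_{ji}\ge L/2\}$.

For the fixed feature, consider

$$\Psi^+=\sum_{i\notin A((1-\eta)\lambda)}\beta^{\ell_i},\qquad \Psi^-=\sum_{i\in A((1+\eta)\lambda)}\beta^{L-\ell_i}.$$

By equation 7, heads increases $\Psi^+$ by at most $\frac{\theta\lambda}C(1-3\theta)\Psi^+$ in expectation. Tails decreases it by at least $\frac{\theta\lambda}C(1-\theta)(\Psi^+-n)$.

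For $\Psi^-$, apply equation 7 with $\phi(\ell)=\beta^{L-\ell}\mathbf 1[\ell<L]$. Since $(1+3\theta)/\beta\ge1+\theta$, heads decreases $\Psi^-$ by at least $\frac{\theta\lambda}C(1+\theta)(\Psi^--n)$ in expectation. Tails increases it by at most $\frac{\theta\lambda}C\Psi^-$.

Both potentials therefore obey

$$\mathbb E\Psi_{r+1}\le(1-\gamma)\mathbb E\Psi_r+\gamma\,\frac{2n}\theta,\qquad \gamma=\frac{\theta^2\lambda}{2C}.$$

Initially they are at most $ne^{\theta L}$. After $\lceil\theta L/\gamma\rceil=O(\kappa^3/(\lambda\eta^3))$ rounds, their expectations are at most $3n/\theta$. A violation of either inclusion forces a potential to be at least $\beta^{L/2}\ge2^\kappa$. Markov's inequality and a union bound give failure probability at most $6mn/(\theta2^\kappa)\le\delta$. Each round costs $O(K\kappa^2)$ expected passes. ∎

### D.2 PROOF OF COROLLARY 1

Put $\Delta=\tau/B$, $\mu_0=0$, and $\mu_{r+1}=(1+\varepsilon)\mu_r+\Delta$. For each $r$ with $\mu_r<1$, apply Theorem 2 with

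$$(1-\eta)\lambda=\mu_r,\qquad (1+\eta)\lambda=\mu_{r+1},$$

dividing the failure probability among the runs. Here $\lambda\le2$, $\eta\ge\varepsilon/3$, and $2\eta\lambda=\Delta(1+\varepsilon)^r$. The costs sum to $\widetilde O(K/(\varepsilon^3\Delta))$.

Let $\widehat\lambda_{ji}$ be the largest $\mu_r$ whose run selects $(j,i)$, or zero if none does. When all runs succeed,

$$0\le\lambda_{ji}-\widehat\lambda_{ji}\le2\varepsilon\lambda_{ji}+2\Delta.$$

The sum of the $b$ largest estimates is thus within $2\varepsilon W_z+2\tau$ of $\overline V(b)$ for every $b\le B$. Halving $\varepsilon$ and $\tau$ finishes the proof. ∎

## E PROOF OF THE LOWER BOUNDS

### E.1 LOCAL AND BROAD FUNCTIONS THAT LOOK ALIKE

For $f:\{0,1\}^k\to\{\pm1\}$ on uniform inputs, write $U_f(A)=\mathbb E\big[(\mathbb E[f\mid x_A])^2\big]$. Let $d=\lfloor c_1\sqrt k\rfloor$ for a small absolute constant $c_1$. A set of points *exposes* $S\subseteq[k]$ if two of them agree on $S$ and have Hamming distance greater than $d$.

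**Lemma 3.** *Let $k$ be a large multiple of four and $|S|=k/2$. There are laws for $f$ of types $s=0,1$ with the following properties.*

1. *On any set of points that does not expose $S$, the two types give the same joint law of values.*
2. *With probability $1-o(1)$ as $k\to\infty$, type $s$ satisfies $U_f(A)\le(1+s)|A|/k+0.01$ for all $A$, and type 1 also satisfies $U_f(S)\ge0.97$.*

*Proof.* Put $\alpha=40/k$. The extremal property of the Chebyshev polynomial $T_d$ gives, for every polynomial $Q$ of degree at most $d$,

$$|Q(0)|\le T_d\Big(\frac{1+\alpha}{1-\alpha}\Big)\max_{[\alpha,1]}|Q|\le1.002\max_{[\alpha,1]}|Q|.$$

The last step holds for small $c_1$ because $T_d(1+y)\le\cosh(d\sqrt{2y})$.

By Hahn–Banach and Riesz representation, evaluation at zero on these polynomials is integration against a signed measure $\rho^+-\rho^-$ on $[\alpha,1]$ of total variation at most $1.002$. Its parts have masses $1+b$ and $b$, with $b\le0.001$. The probability measures

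$$\pi_0=\frac{\rho^+}{1+b},\qquad \pi_1=\frac{\delta_0+\rho^-}{1+b}$$

have equal moments through degree $d$. Moreover, $\pi_1(\{0\})\ge0.999$.

For type $s$, let $f$ be the sign of a centered Gaussian process with covariance

$$\Sigma_s(x,y)=\mathbf 1[x_S=y_S]\int(1-t)^{\operatorname{dist}(x,y)}\,d\pi_s(t).$$

This is a mixture of products of positive semidefinite kernels, and it has unit diagonal. Moment matching proves the first property.

For the second, use the Gaussian identity $\mathbb E_f[f(x)f(y)]=\frac2\pi\arcsin\Sigma_s(x,y)\le\Sigma_s(x,y)$. The quantity $U_f(A)$ is the average of $f(x)f(y)$ when $y$ resamples $x$ outside $A$.

If $|A\cap S|\ge k/4$, then $U_f(A)$ averages at least $2^{k/4}$ independent variables in $[0,1]$, one for each value of $x_{A\cap S}$. Hoeffding's inequality and a union bound put all these quantities within $0.001$ of their means with probability $1-o(1)$. Work on this event, and recall that $U_f$ is monotone.

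For type 0, enlarge $A$ to a set omitting $\min\{k-|A|,k/4\}\ge(k-|A|)/4$ inputs. Each omitted input multiplies the average covariance by at most $1-\alpha/2$. By convexity of the exponential,

$$U_f(A)\le e^{-5(1-|A|/k)}+0.001\le|A|/k+0.01.$$

For type 1, we have $U_f(S)\ge\frac2\pi\arcsin(0.999)-0.001\ge0.97$. The upper bound is trivial if $|A|\ge0.495k$. Otherwise, enlarge $A$ to omit only $\lceil0.005k\rceil$ members of $S$. This gives $U_f(A)\le2^{-0.005k}+0.001\le0.01$. ∎

### E.2 PARTS 1 AND 2 OF THEOREM 3

Divide the features into $m/K$ groups of size $K$. The inputs are a uniform address $x_0\in[m/K]\times[t]$ and $t$ blocks of $k$ uniform bits.

For every feature $j$ and block $r$, independently choose a uniform half-size set $S_{jr}$, a fair type, and a function $f_{jr}$ from Lemma 3. At address $(a,r)$, each feature $j$ in group $a$ equals $(1+f_{jr})/2$, evaluated on block $r$. All other features vanish. Set $J=mt$ and $B=m+Jk/4$. Below, $o(1)$ refers to $J,k\to\infty$.

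Let $A_{jr}$ be the part of $A_j$ in block $r$. Then

$$\Gamma_z(A)\ge\frac K4\Big(1-\frac1J\sum_{j,r}U_{f_{jr}}(A_{jr})\Big),\tag{8}$$

with equality if every scope contains $x_0$. The budget pays for $x_0$ in every scope and for the hidden sets of up to $\lfloor J/2\rfloor$ functions of type 1. Thus

$$\mathbb E\mathcal L_z(B)\le\frac K4\big(1-0.485+o(1)\big).\tag{9}$$

Call $f_{jr}$ exposed if the points at which the procedure evaluates it expose $S_{jr}$. Suppose the expected exposed fraction is at most $0.01+o(1)$.

Condition on the hidden sets and the procedure's random seed. Given the types, the likelihood of a transcript is a product over the functions, even for adaptive queries. By Lemma 3, the factor of an unexposed function does not depend on its type. That type is therefore still fair given the transcript. Bounding each exposed function's contribution by one gives

$$\mathbb E\,\frac1J\sum_{j,r}U_{f_{jr}}(\widehat A_{jr})\le\frac32\cdot\frac B{Jk}+0.02+o(1)=0.395+o(1).$$

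By equations 8 and 9, the average excess omission is at least $(0.0225-o(1))K>K/50$. It remains to show that few passes expose few functions.

A fixed set of $q$ points exposes a uniform half-size set with probability at most $q^22^{-d}$. For a design chosen in advance, $q\le2^{d/2}/10$ therefore gives expected exposed fraction at most $0.01$. Taking $t=1$ proves part 2.

For part 1, choose $k=\Theta(\log^2J)$ with $2^d\ge J^4$. Fix an address and a set of $q\le J$ points in its block. This set exposes each of the $K$ associated hidden sets independently, with probability at most $J^{-2}$. The probability that it exposes at least $kq$ of them is at most $J^{-kq}$. A union bound over addresses and all nonempty point sets of size at most $J$ gives failure probability at most

$$J\sum_{q\ge1}2^{kq}J^{-kq}=o(1).$$

Outside this event, *every* choice of $N$ passes exposes at most $kN$ functions. The claim is trivial when $N>J$. Accuracy therefore requires $\mathbb EN>J/(100k)=\Omega(B/\log^4B)$. ∎

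### E.3 PART 3 OF THEOREM 3

Let $x_0=(j,i,y,s)$ be uniform on $[m]\times[k]\times[Q]\times\{\pm1\}$, and let $x_1,\dots,x_k$ be uniform signs. At this address, only feature $j$ can fire, and it equals

$$\xi_{ji}(y)\,\frac{1+sx_i}2.$$

Split the $mk$ indices $(j,i)$ into couples. Give the members of each couple opposite signs $\sigma_{ji}$, with independent fair orientations. Given these signs, the table entries $\xi_{ji}(y)$ are independent Bernoulli variables of mean $(1+\theta\sigma_{ji})/2$, where $\theta=64\varepsilon$.

Put $\lambda=1/(8mk)$. The only nonconstant effects are on $\{0\}$ and $\{0,i\}$. As $Q\to\infty$, their energies converge in mean to a number $w_0\ge1/(16m)\ge\lambda$ and to $\lambda(1+\theta\sigma_{ji})$, respectively. Up to a uniformly vanishing error, an assignment explains at most

$$\lambda B(A)+m(w_0-\lambda)+\theta\lambda\sum_j\sum_{i\in A_j\setminus\{0\}}\sigma_{ji}.$$

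Selecting $x_0$ for each feature and all positive indices attains this bound at size $B$, with sign sum $mk/2$.

A couple's expected contribution to the procedure's sign sum is at most the total variation distance between the transcript laws under its two orientations. Each new table entry of that couple contributes relative entropy at most $3\theta^2$. Let $N_c$ be the expected number of passes addressed to the couple. Its expectation under either orientation is at most $2N_c$. The chain rule and Pinsker's inequality bound the contribution by $\theta\sqrt{3N_c}$.

With $N=\sum_cN_c$, the expected sign sum is at most $\theta\sqrt{3Nmk/2}$. If $N\le mk/(24\theta^2)$, this is at most $mk/4$. The average excess omission is then at least

$$\theta\lambda mk/4-o(1)=2\varepsilon-o(1),$$

which exceeds $\varepsilon$ for large $Q$. Since $mk\ge B$, this proves part 3. ∎
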